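# A Compactness Proof of the Bayesian Approximation Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—One limit proves the Bayesian Approximation Theorem of Osoba, Mitaim, and Kosko. The theorem states that uniform approximators of a prior and a likelihood combine to give a uniform approximator of the posterior. It assumes compact parameter and data sets, a continuous prior, a jointly continuous likelihood, and a normalizing integral that is positive at each data value. The original proof tracks error bounds through a product, an integral, and a quotient. We instead follow one convergent sequence of points at which the approximation would have to fail. The exact and approximate posteriors have the same limit along this sequence. The proof uses only compactness and bounded convergence. It allows signed or discontinuous measurable approximators and drops the original assumption that their product is nonzero almost everywhere. Corollaries construct the fuzzy approximators and cover continuous hyperpriors on compact sets. A separate standard identity recovers an explicit error bound for small prior and likelihood errors.**

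## I. Posterior Approximation without Error Bounds

Bayes theorem preserves uniform approximation of continuous densities on compact sets when its denominator is positive. Osoba, Mitaim, and Kosko proved this as their Bayesian Approximation Theorem (BAT) [1, Theorem 2]. The BAT justifies replacing both the prior and the likelihood probability density function (pdf) with systems of fuzzy if-then rules. This paper proves the BAT without estimating the posterior error.

The beta-binomial model of [1] shows what the theorem must deliver. The $\beta(8,5)$ prior describes a success probability $\theta\in[0,1]$. The data $x$ counts successes in 80 trials. One tolerance for the prior and likelihood must control the posterior error for every $\theta$ and every $x$. The prior vanishes at both endpoints. So a small absolute error need not be a small relative error. A close approximator can even be negative near the endpoints.

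The proof in [1] propagates the two input errors through the Bayes ratio and then works to free the resulting bound from $\theta$ and $x$. This takes the 17 numbered formulas (85)–(101). The same authors extended the theorem to hyperpriors [2]. Osoba's dissertation presents it again [3, Section 8.3.1]. We know of no published proof of the BAT that avoids such error bounds. Related stability theorems bound the distance between posterior measures when the prior, the likelihood, or the data changes [4], [5]. They too estimate the numerator and the normalizing integral in turn.

Our proof combines two known ideas. The first is the classical practice of testing uniform convergence along convergent sequences of arguments. This is *continuous convergence* [6]. The second is to replace Lipschitz estimates of a posterior with dominated convergence. Latz [7] did so to show that the posterior measure of a fixed model is continuous in the data. His argument is the closest in method to ours. Fairall and Glinnan [8] use a related sequential argument for quasi-posterior means. We let the prior, the likelihood, the parameter, and the data all vary along a single sequence. The contribution is the resulting short proof. The tools are not new.

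Section II fixes the notation and the assumptions. Section III states the BAT with two corollaries and compares the proofs. Section IV gives an explicit error bound. The Appendix contains all proofs. They use no result from [1].

## II. Posteriors and Their Approximators

### A. The Bayesian Model

Let the parameter set $\mathcal D\subset\mathbb R^d$ be compact. Its Lebesgue measure $m(\mathcal D)$ is then finite. Let the data set $\mathcal X$ be a compact metric space such as a closed bounded interval or a finite set. The prior $h(\theta)$ is a pdf on $\mathcal D$. The likelihood $g(x|\theta)$ is a nonnegative function on $\mathcal X\times\mathcal D$. Continuity of $g$ means joint continuity in $x$ and $\theta$. The posterior is

$$f(\theta|x)=\frac{h(\theta)g(x|\theta)}{q(x)}\qquad\text{where}\qquad q(x)=\int_{\mathcal D}h(u)g(x|u)\,du. \tag{1}$$

We assume throughout that $q(x)>0$ for each $x\in\mathcal X$. The BAT in [1] makes the same compactness and positivity assumptions.

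An *approximator* $H$ of $h$ or $G$ of $g$ is any real Borel measurable function on the same domain. The approximate posterior is

$$F(\theta|x)=\frac{H(\theta)G(x|\theta)}{Q(x)}\qquad\text{where}\qquad Q(x)=\int_{\mathcal D}H(u)G(x|u)\,du \tag{2}$$

whenever the integral exists and is not zero. The norm $\|\cdot\|$ is the supremum norm over all arguments.

### B. SAM Fuzzy Systems

A standard additive model (SAM) with $r$ rules computes the ratio

$$S(z)=\frac{\sum_{j=1}^r w_j\,a_j(z)\,V_j\,c_j}{\sum_{j=1}^r w_j\,a_j(z)\,V_j}. \tag{3}$$

Rule $j$ has weight $w_j>0$ and if-part set function $a_j$. Its then-part set has volume $V_j>0$ and centroid $c_j$. The posterior approximator $F$ is *doubly fuzzy* if both $H$ and $G$ are SAMs [1].

## III. Uniform Approximation from a Single Limit

The first theorem is the BAT with its quantifiers written out. It applies to SAMs and to all other uniform approximators.

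**Theorem 1:** *Bayesian Approximation Theorem.* Let $h$ and $g$ be bounded and continuous in the model of Section II-A. Then for each $\epsilon>0$ there is a $\delta>0$ such that all approximators with $\|H-h\|\le\delta$ and $\|G-g\|\le\delta$ satisfy

$$Q(x)>0\qquad\text{and}\qquad |F(\theta|x)-f(\theta|x)|<\epsilon \tag{4}$$

for all $\theta\in\mathcal D$ and all $x\in\mathcal X$.

So $F_n\to f$ uniformly whenever $H_n\to h$ and $G_n\to g$ uniformly. The original statement also assumes that $HG\neq0$ almost everywhere. Theorem 1 does not need this because $Q>0$ is part of its conclusion.

The proof supposes that ever better approximators $H_n$ and $G_n$ still violate (4) at points $(\theta_n,x_n)$. Compactness lets these points converge to some $(\theta,x)$. Then

$$H_n(u_n)\,G_n(x_n|u_n)\;\to\;h(u)\,g(x|u)\qquad\text{whenever } u_n\to u. \tag{5}$$

The choice $u_n=\theta_n$ gives the limit of the numerator in (2). The constant choice $u_n=u$ gives the limit of the integrand in the denominator. The exact posterior needs no separate argument because $h$ and $g$ approximate themselves. So the two posteriors share a limit and cannot stay $\epsilon$ apart.

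Table I shows which steps this removes. A proof by estimates must bound three errors and must keep $q$ away from zero on all of $\mathcal X$. That remains true when the algebra is shortened as in Section IV. The limit proof uses the positivity of $q$ at just one point.

TABLE I
STEPS IN THE TWO PROOFS OF THE BAT

| Step | Proof in [1] | Proof of Theorem 1 |
|---|---|---|
| Numerator | Error expansion (87)–(88) | Limit (5) |
| Denominator | Error bound (89)–(95) with a maximum over $x$ | Limit (5) under the integral |
| Quotient | Two-sided bound (96)–(98) | Quotient of limits |
| Uniformity | Extreme values of $q$, Hölder's inequality, and (99)–(101) | One subsequence |

The only integration result in the proof is the bounded convergence theorem [9]: If uniformly bounded measurable functions converge pointwise on a set of finite measure then their integrals converge to the integral of the limit. The proof in [1] also needs to pass a limit under the integral when it asserts that $q$ is continuous.

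The theorem can fail if $\mathcal X$ is not compact. Let $h=1$ on $[0,1]$ and let $g(x|\theta)$ be the $N(\theta,1)$ pdf on $\mathcal X=\mathbb R$. Put $H=h$ and $G=g+\delta$ for any $\delta>0$. Then $F(0|x)\to1$ while $f(0|x)\to0$ as $x\to\infty$.

The BAT in [1] takes its SAMs from Kosko's fuzzy approximation theorem [10]. The first corollary supplies them directly through the usual covering construction. So the doubly fuzzy statement is also self-contained.

**Corollary 1.1:** *Doubly fuzzy approximation.* Assume the hypotheses of Theorem 1. Then for each $\epsilon>0$ there are SAMs $H$ and $G$ such that (4) holds for all $\theta$ and $x$ and such that each $F(\cdot|x)$ is a pdf.

The second corollary covers the hierarchical setting of [2]. It treats the hyperparameter as part of the parameter.

**Corollary 1.2:** *Hyperpriors.* Let $\mathcal T\subset\mathbb R^k$ be compact. Let the hyperprior $\pi(\tau)$ on $\mathcal T$, the prior $h(\theta|\tau)$, and the likelihood $g(x|\theta)$ be jointly continuous in their arguments. Suppose that $\pi hg$ has a positive integral over $\mathcal D\times\mathcal T$ for each $x\in\mathcal X$. Let approximators $\Pi_n,H_n,G_n$ converge uniformly to $\pi,h,g$. Then the normalized product $\Pi_nH_nG_n$ exists for large $n$ and converges uniformly to the posterior $f(\theta,\tau|x)$. Its integral over $\mathcal T$ converges uniformly to the marginal posterior $f(\theta|x)$.

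## IV. An Explicit Error Bound

The compactness proof does not compute $\delta$. The proof in [1] does give an error bound as a by-product. The next theorem recovers such a bound from the standard identity for a difference of normalized densities. Similar decompositions appear in [4], [5]. Theorem 1 does not depend on this section.

**Theorem 2:** *Posterior error bound.* Assume the hypotheses of Theorem 1. Let $\|H-h\|\le\epsilon_h$ and $\|G-g\|\le\epsilon_g$. Define

$$b(\theta,x)=\epsilon_h\,g(x|\theta)+\epsilon_g\,h(\theta)+\epsilon_h\epsilon_g,\qquad B(x)=\int_{\mathcal D}b(u,x)\,du. \tag{6}$$

If $B(x)<q(x)$ then $Q(x)>0$ and for all $\theta$

$$|F(\theta|x)-f(\theta|x)|\le\frac{b(\theta,x)+f(\theta|x)B(x)}{q(x)-B(x)}. \tag{7}$$

The condition $\|B\|<\min q$ holds for all small enough $\epsilon_h$ and $\epsilon_g$. It implies

$$\|F-f\|\le\frac{\|b\|+\|f\|\,\|B\|}{\min q-\|B\|}. \tag{8}$$

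So the posterior error for a fixed model is $O(\epsilon_h+\epsilon_g)$ as the input errors go to zero. The upper bound in formula (98) of [1] follows from (7) on replacing $h$ and $g$ in $b$ with their maxima and replacing $B(x)$ with $\|B\|$. The printed lower bound in that formula uses the minima of $h$ and $g$ where the estimate requires their maxima. Inequality (7) covers both sides.

## V. Conclusion

The BAT holds because the exact and approximate posteriors have the same limit along every convergent sequence of parameters and data. Compactness turns this into uniform approximation. The argument needs neither a posterior error estimate nor a uniform lower bound on the normalizing integral. Fuzzy structure enters only in the construction of the approximators. The proof does not say how few rules suffice for a given posterior accuracy. That question calls for quantitative information about the prior and likelihood beyond their continuity.

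## Appendix: Proofs of Theorems

**Theorem 1:** *Bayesian Approximation Theorem.* Let $h$ and $g$ be bounded and continuous in the model of Section II-A. Then for each $\epsilon>0$ there is a $\delta>0$ such that $\|H-h\|\le\delta$ and $\|G-g\|\le\delta$ imply $Q(x)>0$ and $|F(\theta|x)-f(\theta|x)|<\epsilon$ for all $\theta$ and $x$.

**Proof:** Suppose that no $\delta$ works for some $\epsilon>0$. Then for each $n$ there are approximators $H_n$ and $G_n$ uniformly within $1/n$ of $h$ and $g$ for which (4) fails at some point $(\theta_n,x_n)$. Define $Q_n$ and $F_n$ by (2). Compactness lets us pass to a subsequence along which $(\theta_n,x_n)\to(\theta,x)\in\mathcal D\times\mathcal X$.

Let $u_n\to u$ in $\mathcal D$. Then $H_n(u_n)\to h(u)$ because $H_n(u_n)$ lies within $1/n$ of $h(u_n)$ and $h$ is continuous. Likewise $G_n(x_n|u_n)\to g(x|u)$. So

$$H_n(u_n)\,G_n(x_n|u_n)\to h(u)\,g(x|u). \tag{9}$$

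The choice $u_n=u$ shows that the integrand of $Q_n(x_n)$ converges pointwise to that of $q(x)$. The constant $(\|h\|+1)(\|g\|+1)$ bounds these integrands in absolute value. So $Q_n(x_n)\to q(x)>0$ by bounded convergence. Thus $Q_n(x_n)>0$ for large $n$. The choice $u_n=\theta_n$ now gives

$$F_n(\theta_n|x_n)=\frac{H_n(\theta_n)\,G_n(x_n|\theta_n)}{Q_n(x_n)}\;\to\;\frac{h(\theta)\,g(x|\theta)}{q(x)}=f(\theta|x). \tag{10}$$

The derivation of (10) applies equally with $h$ and $g$ in place of $H_n$ and $G_n$. So $f(\theta_n|x_n)$ has the same limit. Then (4) holds at $(\theta_n,x_n)$ for large $n$. This contradicts the choice of these points. Q.E.D.

**Corollary 1.1:** Under the hypotheses of Theorem 1 and for each $\epsilon>0$ there are SAMs $H$ and $G$ such that (4) holds everywhere and each $F(\cdot|x)$ is a pdf.

**Proof:** Take $\delta$ from Theorem 1. Let $\varphi$ be either $h$ or $g$ and let $\rho$ be a metric for its compact domain. Uniform continuity gives an $s>0$ such that $|\varphi(y)-\varphi(z)|\le\delta$ whenever $\rho(y,z)<s$. Cover the domain with finitely many open balls of radius $s$ centered at points $z_1,\dots,z_r$ of the domain. Define a SAM (3) by

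$$a_j(z)=\max\{0,\,1-\rho(z,z_j)/s\},\qquad c_j=\varphi(z_j),\qquad w_j=V_j=1. \tag{11}$$

Each $z$ has $a_j(z)>0$ for some $j$. Every such $j$ has $|c_j-\varphi(z)|\le\delta$. The output $S(z)$ is a convex combination of just these centroids. So $\|S-\varphi\|\le\delta$ and $S\ge0$. Theorem 1 then gives (4) for the two resulting SAMs. The function $F(\cdot|x)$ is nonnegative and integrates to one by (2). Q.E.D.

**Corollary 1.2:** Under the stated hierarchical hypotheses the normalized product $\Pi_nH_nG_n$ and its integral over $\mathcal T$ converge uniformly to the joint and marginal posteriors.

**Proof:** The product $\Pi_nH_n$ converges uniformly to $\pi h$ because both factors converge uniformly to bounded limits. Apply Theorem 1 with parameter set $\mathcal D\times\mathcal T$ and prior $\pi(\tau)h(\theta|\tau)$. This gives the claim for the joint posterior. The uniform error of the marginal is at most $m(\mathcal T)$ times that of the joint posterior. Q.E.D.

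**Theorem 2:** Assume the hypotheses of Theorem 1 with $\|H-h\|\le\epsilon_h$ and $\|G-g\|\le\epsilon_g$. Then $B(x)<q(x)$ implies $Q(x)>0$ and (7). The condition $\|B\|<\min q$ holds for small $\epsilon_h$ and $\epsilon_g$ and implies (8).

**Proof:** We have $|HG-hg|\le|H-h|\,|G|+h\,|G-g|\le b$ because $|G|\le g+\epsilon_g$. Integration gives $|Q-q|\le B$. So $Q\ge q-B>0$ at each $x$ where $B(x)<q(x)$. Then (7) follows from the identity

$$Q\,(F-f)=(HG-hg)-f\,(Q-q) \tag{12}$$

which holds because $QF=HG$ and $qf=hg$.

Bounded convergence shows that $q$ is continuous. So $\min q>0$ on the compact set $\mathcal X$ and thus $\|f\|<\infty$. Both $\|b\|$ and $\|B\|\le m(\mathcal D)\|b\|$ go to zero with $\epsilon_h$ and $\epsilon_g$. So $\|B\|<\min q$ for small input errors. Bounding the numerator of (7) from above and its denominator from below then gives (8). Q.E.D.
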